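# Keeping Time: Nearly Tight Memory Bounds for Timed Reward Machines with Digital Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy et al. learn policies for timed reward machines on a cross-product that stores one of $(M+2)^k$ digital clock valuations, where $k$ is the number of clocks and $M$ is the largest guard constant. For every fixed $k$, we determine up to logarithmic factors how far this number can be reduced. We allow the valuation to be replaced by any finite memory with randomized updates. We ask only that the agent match, within a small additive error, the policies that keep a relative margin $\eta\le1/2$ from the guard boundaries. For bounded rewards and an effective horizon of at least $M$, the worst-case number of memory states is
$$\min\{M^k,\ M\eta^{1-k},\ \sqrt M\,\eta^{-k},\ \eta^{-2k}\}.$$
For deterministic agents it is the minimum of the first two terms. When $\eta<1/(M+1)$, the margin is no restriction, and the original cross-product is optimal up to a factor depending only on $k$. The lower bounds hold for a machine with a single non-terminal location. The upper bounds come from finite cross-products to which tabular Q-learning applies.

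## 1 Introduction

Reward machines [14] describe history-dependent objectives in reinforcement learning (RL) by finite automata. Roy, Majumdar, Raha, Parker and Kwiatkowska [12] equip them with the clocks of timed automata [3], obtaining *timed reward machines* (TRMs). In the digital setting, their algorithm makes the clock valuation part of the state. This multiplies the size of the Q-table by $(M+2)^k$.

Many tasks do not need exact clocks. An agent that must act after an hour, give or take five percent, should not have to distinguish every second. However, it must keep its coarse notion of time up to date while its actions consume time one unit at a time, and while its clocks are reset at unpredictable moments.

In this paper, we find how many states this requires. We count the memory states of a controller that sees everything except the clock values. We compare it with the best policy whose transitions are unaffected by a relative error $\eta\le1/2$ in the clocks. For fixed $k$, rewards in $[-1,1]$, a small additive error and a discount factor $\gamma\ge1-1/M$, Theorem 1 gives the following worst-case sizes, up to logarithmic factors.

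| Range of $M$ | Deterministic | Randomized |
|---|---|---|
| $M\le\eta^{-1}$ | $M^k$ | $M^k$ |
| $\eta^{-1}\le M\le\eta^{-2}$ | $M\eta^{1-k}$ | $M\eta^{1-k}$ |
| $\eta^{-2}\le M\le\eta^{-2k}$ | $M\eta^{1-k}$ | $\sqrt M\,\eta^{-k}$ |
| $\eta^{-2k}\le M$ | $M\eta^{1-k}$ | $\eta^{-2k}$ |

**Example 1.** Take two clocks and $M=\eta^{-3}$, and ignore logarithms. The cross-product of [12] has $\eta^{-6}$ valuations. The best deterministic memory has $\eta^{-4}$ states, and so does a pair of independent approximate counters. The optimum is $\eta^{-7/2}$.

The square root comes from the interaction between clocks. Suppose a fast timer of length $P$ is restarted about $R$ times while a slow timer of length $RP$ runs. At each restart, the agent must round the offset between them. Unbiased rounding errors grow like $\sqrt R$, so the offset must be stored at resolution $\eta P\sqrt R$. This takes $\sqrt R/\eta$ values. Over several clocks, the ratios $R$ multiply to $M$.

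Section 4 turns this calculation into a construction for arbitrary resets. Section 5 contains our main contribution. It shows that no encoding of the memory avoids these factors, and that the factors for different clocks multiply.

### 1.1 Related Work

We list the closest work here and give a technical comparison in Section 6.

**RL with timed specifications.** The model and its cross-product are from [12], which proves convergence and reports product sizes but gives no lower bound on them. Our margins are in the spirit of clock drift in robust timed automata [10]. Chatterjee and Ibsen-Jensen [4] bound the memory of counter-based strategies for a single finite horizon.

**Approximating delays by Markov chains.** Replacing a delay by random phases is a standard way to obtain a Markov model [16]. Aldous and Shepp [2] proved that a continuous-time chain needs $\eta^{-2}$ states to produce a delay with relative standard deviation $\eta$. Discrete-time versions appear in [13, 9]. The case $k=1$ of our table is therefore essentially classical.

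**Approximate counting.** Morris [7] introduced randomized counters. Nelson and Yu [8] determined their bit complexity up to a constant factor, and Aden-Ali, Han, Nelson and Yu [1] extended this to several counters. The upper bound $\eta^{-2k}$ is an application of Morris counters. To our knowledge, the bound $\sqrt M\eta^{-k}$ and the lower bounds that match the table for $k\ge2$ are new.

## 2 Preliminaries and Background

### 2.1 Timed Reward Machines

We use the digital semantics of [12]. The environment is a finite Markov decision process (MDP) with states $S$, an initial state, and a label $L(s,a)$ for each state and action.

A TRM has a finite set $U$ of locations, some of them terminal, and $k$ clocks that start at zero. Each transition has a label, a guard, a set of clocks to reset, and a reward function $r_{\rm tr}$. A guard is a conjunction of comparisons between a clock and an integer in $\{0,\dots,M\}$. Each location has a reward function $r_{\rm st}$. The TRM is deterministic.

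Suppose that at time $t$ the state is $s$, the location is $u$ and the valuation is $v\in\mathbb N^k$. The agent chooses a *move* $(d,a)$, consisting of a delay $d\in\{0,\dots,M\}$ and an action. The move takes $d+1$ time units. The environment draws its next state $s'$ according to $(s,a)$. The TRM takes the transition selected by $L(s,a)$ and $v+d+1$ and applies its resets. The move contributes
$$\gamma^t\Big(r_{\rm tr}(s,a,s')+\sum_{j=0}^{d-1}\gamma^j\,r_{\rm st}(s)\Big)$$
to the return. We treat the absence of an enabled transition as a transition with reward $0$ to a terminal location.

All rewards lie in $[-1,1]$. The return from any point is then at most $B=2/(1-\gamma)$ in absolute value. The *value* of a policy is its expected return.

### 2.2 Martingale Inequalities

We use Doob's maximal and $L^2$ inequalities and the orthogonality of martingale increments. We also use Freedman's inequality [6] in the following form. If a martingale starts at $0$, has increments of absolute value at most $b$, and has conditional variances summing to at most $\sigma^2$, then its final value $Y$ satisfies
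$$\Pr(|Y|\ge y)\le2\exp\Big(-\frac{y^2}{2\sigma^2+2by/3}\Big).$$

Throughout, $c,C$ are positive absolute constants, and $c_k,C_k$ depend only on $k$.

## 3 Problem formulation

**Margins.** A move $(d,a)$ has *margin* $\eta$ at $(s,u,v)$ if the same transition is selected by every integer valuation $w$ satisfying
$$|w(x)-(v(x)+d+1)|\le\eta\,(v(x)+d+1)\quad\text{for all clocks }x.$$
Let $V^\eta$ be the supremum of the values of policies that almost surely use only such moves, or $-\infty$ if there are none. These policies may use the whole history, including the exact clock values. If $\eta<1/(M+1)$, every move has margin $\eta$, so $V^\eta$ is the optimal value.

**Controllers.** A *controller* has a finite memory set $Z$ and an initial memory. It draws its move from a distribution depending on $(s,u,z)$. It then draws its next memory from a distribution depending on $(s,u,z)$, the move, the TRM transition taken, and $s'$. It is *deterministic* if no draw is random. Its value is measured under the exact semantics of the TRM.

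A positional policy on the cross-product of [12] is a deterministic controller with $Z=\{0,\dots,M,\infty\}^k$. More generally, any finite substitute for the valuation that is updated from these observations turns positional policies into controllers.

**Problem 1.** Find the least number $N_{\rm ran}$ such that every MDP and every TRM with $k$ clocks and constants at most $M$ admit a controller with $|Z|\le N_{\rm ran}$ and value at least $V^\eta-\varepsilon$. Find the corresponding number $N_{\rm det}$ for deterministic controllers.

Define
$$\Psi(m,\eta)=\min\{m^k,\ m\eta^{1-k}\},\qquad \Phi(m,\eta)=\min\{\Psi(m,\eta),\ \sqrt m\,\eta^{-k},\ \eta^{-2k}\}.$$

**Theorem 1.** *Let $k,M\ge1$, $0<\gamma<1$, $0<\eta\le1/2$ and $0<\varepsilon\le1/200$. Put $m=\min\{M,\frac1{1-\gamma}\}$ and $\Lambda=\ln\frac1{(1-\gamma)\varepsilon}$. Then*
$$c_k\Phi(m,\eta)\le N_{\rm ran}\le C_k\Lambda^{3k}\Phi(m,\eta),$$
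$$c_k\Psi(m,\eta)\le N_{\rm det}\le C_k\Lambda^{3k}\Psi(m,\eta).$$

The next two sections prove the upper and the lower bounds.

## 4 The Upper Bound

### 4.1 Timekeepers

A *timekeeper* is a finite probabilistic machine that makes one step per time unit. In each step it reads a set of clocks, which may depend on everything that happened in earlier steps. The true valuation $v$ increases by one, and then these clocks are reset. We regard all clocks as reset at time $0$.

Each state of the timekeeper provides an estimate $\hat v\in(\mathbb N\cup\{\infty\})^k$, initially zero. The estimate is *$(\alpha,M)$-accurate* if every clock $x$ satisfies either $|\hat v(x)-v(x)|\le\alpha v(x)$, or $\hat v(x)=\infty$ and $v(x)>M$.

Fix $0<\alpha\le1/3$. Write $\operatorname{pow}(y)$ for the largest power of two that is at most $\max\{1,y\}$. The first construction coarsens time stamps as they age, an idea familiar from exponential histograms [5] and timing wheels [15].

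**Lemma 1.** *Some deterministic timekeeper with at most $C_k(\log 2M)^k\,\Psi(M,\alpha)$ states is always $(\alpha,M)$-accurate.*

*Proof.* If $M\le1/\alpha$, store the clocks exactly up to $M$. Otherwise proceed as follows at time $t$. Increment the estimates, apply the resets, and replace estimates above $M$ by $\infty$. For each finite $\hat v(x)$, put $\mu=\operatorname{pow}(\alpha\hat v(x))$. Decrease $\hat v(x)$ by the least amount that makes $t-\hat v(x)$ divisible by $\mu$.

Then $t-\hat v(x)$ is the last reset time of $x$, rounded up to a multiple of the largest $\mu$ used since that reset. Hence $0\le v(x)-\hat v(x)\le\alpha v(x)$.

It suffices to store the estimates and $t$ modulo $\operatorname{pow}(\alpha M)$. Given this residue and $\mu$, an estimate lies in $[0,2\mu/\alpha)$ and in a known class modulo $\mu$. It therefore has at most $2/\alpha+1$ possible values. In total there are at most $\alpha M\,(C\log(2M)/\alpha)^k$ states. ∎

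A step of our randomized timekeepers has four phases:

1. Add one to each finite estimate.
2. Set the estimates of the reset clocks to zero.
3. Add random perturbations of conditional mean zero to the other finite estimates.
4. Replace estimates above $2M$ by $\infty$.

Let $t^*$ be the first step whose third phase leaves a finite estimate with error greater than $\alpha v(x)$. Before $t^*$ the timekeeper is accurate, since $2M/(1+\alpha)>M$. In every step up to and including $t^*$, the finite estimates after the second phase satisfy
$$\hat v(x)\le2v(x).\tag{1}$$

Fix an integer $T\ge1$ and $0<\delta\le1/2$, and put $\lambda=\ln(2kT^2/\delta)>1$.

**Lemma 2.** *Let $2\sigma^2+2b\alpha/3\le\alpha^2/\lambda$. For a clock reset at time $t_0$ and an integer $n\ge1$, consider its perturbations in steps $t_0+1,\dots,\min\{t_0+n,t^*\}$ that precede its next reset. Suppose these always have absolute value at most $bn$ and conditional variances summing to at most $\sigma^2n^2$. Then $\Pr(t^*\le T)\le\delta$.*

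*Proof.* Fix the clock, $t_0$ and $n$, and take the sum of these perturbations, which is empty if the clock is not reset at $t_0$. Whether a perturbation belongs to the sum is known before it is drawn. By Freedman's inequality, the sum exceeds $\alpha n$ in absolute value with probability at most $2e^{-\lambda}$. If $t^*\le T$, this happens for the offending clock, with $t_0$ its last reset and $n=t^*-t_0$. There are at most $kT^2$ choices. ∎

The next lemma is a version of the Morris counter [7, 8].

**Lemma 3.** *Some timekeeper with at most $(C\lambda\alpha^{-2}\log 2M)^k$ states is $(\alpha,M)$-accurate at all times up to $T$ with probability at least $1-\delta$.*

*Proof.* Put $\theta=\alpha^2/(6\lambda)$. In one time unit, increase an estimate $g$ by $\mu=\lceil\theta(g+1)\rceil$ with probability $1/\mu$, and otherwise keep it. Relative to adding one, this is a perturbation with mean zero, variance $\mu-1$ and absolute value at most $\mu-1$. By (1), $\mu-1\le2\theta n$ in the setting of Lemma 2. That lemma applies with $b=\sigma^2=2\theta$.

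The possible estimates form a fixed sequence along which $g+1$ grows by a factor of at least $1+\theta$. At most $C\theta^{-1}\log2M$ of them lie in $[0,2M]$. ∎

To obtain the square root, we store the differences between clocks. Each is kept at a resolution proportional to the geometric mean of the two clock values.

**Lemma 4.** *Some timekeeper with at most $C_k(\lambda\log2M)^k\sqrt M\,\alpha^{-k}$ states is $(\alpha,M)$-accurate at all times up to $T$ with probability at least $1-\delta$.*

*Proof.* Put $\theta=\alpha/(8k\lambda)$. The state is a list $y_1,\dots,y_j$ of the clocks with finite estimates, most recently reset first, together with integer *gaps* $g_1,\dots,g_j\ge0$. The estimates are $\hat v(y_i)=g_1+\dots+g_i$. The four phases are as follows.

1. Add one to $g_1$, if the list is nonempty.
2. Remove each reset clock from the list, adding its gap to that of its successor if it has one. Then insert all reset clocks at the front with gap zero.
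3. Let $\beta_0=1$, and let $\beta_i$ be the least power of two greater than $\hat v(y_i)$. Put $\mu_i=\operatorname{pow}(\theta\sqrt{\beta_{i-1}\beta_i})$. With these units fixed, round each $g_i$ up or down to a multiple of $\mu_i$, independently and without bias.
4. Drop the clocks whose estimates exceed $2M$. They form a suffix of the list.

*Size.* We have $\beta_i\le6M$, so there are at most $C_k(\log2M)^k$ choices for the list and the $\beta_i$. Since $\mu_i$ divides $\beta_i$, the rounded gap is a multiple of $\mu_i$ in $[0,\beta_i]$. It has at most
$$2\beta_i/\mu_i\le4\theta^{-1}\sqrt{\beta_i/\beta_{i-1}}$$
possible values. The product of these bounds telescopes to at most $(4/\theta)^k\sqrt{6M}$.

*Accuracy.* Fix a clock $x$ and $t_0,n$ as in Lemma 2. The perturbations of $x$ are the roundings at or before its position in the list. At these positions, (1) gives $\beta_i\le4n$. Call a rounding *proper* if $\mu_i$ does not divide $g_i$. A proper rounding has absolute value at most $\mu_i\le\theta\sqrt{\beta_{i-1}\beta_i}\le4\theta n$ and variance at most $\mu_i^2/4$. We bound the sum of $\mu_i^2$ over the proper roundings.

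Position $1$ contributes at most $4\theta^2n$ per step, and so at most $4\theta^2n^2$ in total.

Charge a rounding at position $i\ge2$ to the current *life* of $y_{i-1}$, meaning the period from its last reset to its next. This life began no earlier than $t_0$, because $y_{i-1}$ precedes $x$. If it contains $\ell$ of the times $t_0,\dots,t_0+n$, then (1) gives $\beta_{i-1}\le4\ell$. Hence $\mu_i^2\le16\theta^2\ell n$.

During a life of $y$, no clock enters the list behind $y$. Apart from roundings, the gap following $y$ changes only when the successor of $y$ is reset, which happens at most $k-1$ times. Between such changes, the proper roundings use strictly increasing powers of two. The charge to the life is thus at most $k\cdot\frac43\cdot16\theta^2\ell n$.

The numbers $\ell$ sum to at most $k(n+1)\le2kn$. The total variance is therefore at most $(4+43k^2)\theta^2n^2/4\le12k^2\theta^2n^2$. Lemma 2 applies with $b=4\theta$ and $\sigma^2=12k^2\theta^2$. ∎

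### 4.2 Cross-product with a Timekeeper

Set
$$\alpha=\frac\eta3,\qquad\delta=\frac{\varepsilon}{12B},\qquad T=\Big\lceil\frac{\ln(1/\delta)}{1-\gamma}\Big\rceil,\qquad M'=\min\{M,T\}.$$
Take one of the timekeepers above with $M'$ in place of $M$, and let $Z$ be its state set. Up to time $T$, no clock exceeds $T$, so $(\alpha,M')$-accuracy implies $(\alpha,M)$-accuracy.

For $z\in Z$, let $\mathrm{Val}(z)$ be the nonempty set of valuations for which the estimate of $z$ is $(\alpha,M)$-accurate. A move is *safe* at $(s,u,z)$ if it selects the same transition from every $v\in\mathrm{Val}(z)$.

The cross-product has states $S\times U\times Z$. A safe move $(d,a)$ takes its transition and earns the usual reward. It feeds the timekeeper $d$ empty sets followed by the reset set. An unsafe move earns $-B$ and ends the episode.

This is a finite decision process with discount $\gamma^{d+1}$ per move, so it has an optimal deterministic positional policy [11]. Simulating it requires only samples of the environment, and the Q-learning update of [12] applies unchanged.

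**Theorem 2.** *Play an optimal positional policy of this cross-product, feeding the timekeeper the observed resets. The resulting controller has value at least $V^\eta-\varepsilon$.*

*Proof.* Couple the true run and the product run. They coincide as long as the estimates are accurate and the moves are safe. Returns from any point are bounded by $B$ in the true system and by $2B$ in the product. Inaccuracy up to time $T$, together with all decisions after time $T$, thus changes the expected return by at most $3B(\delta+\gamma^T)\le\varepsilon/2$.

Let $v,v'\in\mathrm{Val}(z)$. Where the estimate is finite, $|v'(x)-v(x)|\le\frac{2\alpha}{1-\alpha}v(x)\le\eta v(x)$. Elsewhere, both values exceed $M$ and no guard distinguishes them. So every move with margin $\eta$ is safe while the estimate is accurate. A history-dependent product policy can compute $v$ and imitate any policy with margin $\eta$. The optimal product value is therefore at least $V^\eta-\varepsilon/2$.

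Conversely, when a product policy makes an unsafe move, it receives $-B$, which is at most the true continuation return. Executing it in the true system therefore loses at most another $\varepsilon/2$. ∎

We have $\lambda\le C_k\Lambda$, $\log2M'\le C\Lambda$ and $M'\le C\Lambda m$. Lemma 1 now gives the upper bound on $N_{\rm det}$ in Theorem 1. The smallest of the three timekeepers gives the upper bound on $N_{\rm ran}$.

## 5 The Lower Bound

### 5.1 Nested Timers

Fix integers $1=M_0\le M_1\le\dots\le M_k$, and put $R_j=M_j/M_{j-1}$ and $W_j=\eta M_j$. In our task, timer $j$ must be answered by ringing bell $j$ after $M_j\pm W_j$ time units. While it runs, the environment repeatedly starts timer $j-1$ at random times.

**The MDP.** The states are $1,\dots,k$, and the initial state is $k$. In state $s$, timers $s,\dots,k$ are running. At every step the environment tosses independent coins numbered $1,\dots,k-1$, where coin $j$ shows heads with probability $1/M_j$. The label is the pair $(s,a)$.

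- Action $0$ leads from $s>1$ to $s-1$ if coin $s-1$ shows heads. Otherwise it keeps the state.
- Action $a\in\{1,\dots,k\}$ *rings bell $a$* and leads to state $\min\{a+1,k\}$.

**The TRM.** There are clocks $x_1,\dots,x_k$ and one non-terminal location, with $r_{\rm st}=-1$. Action $a$ is *legal* in state $s$ if $a=0$ or $a\ge s$. Each legal pair has one transition.

- Its guard requires $x_j\le M_j+\lfloor W_j\rfloor$ for all $j\ge s$. If $a\ge s$, it also requires $x_a\ge M_a-\lfloor W_a\rfloor$.
- It resets every $x_j$ with $j<s$ or $j\le a$.
- If $a=k$, it pays $1$ and terminates. Otherwise it pays $0$.

Consider the policy that never delays and rings the largest running timer $j$ whose clock reaches $M_j$ in the current step, if there is one. It has margin $\eta$, so
$$V^\eta\ge\gamma^{M_k}.\tag{2}$$

Any positive delay makes the return nonpositive. A controller with value at least $0.99$ must therefore collect the final reward, without ever delaying, with probability at least $0.99$.

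**The induced chain.** Fix such a controller. Replace its delays by zero. Let it continue after termination or a violation as though the guard had held, with an arbitrary fixed memory update after illegal actions. The pairs $q_t=(s_t,z_t)$ then form a time-homogeneous Markov chain that emits actions $a_t$ and coin tosses. Let $\mathcal F_t$ be the history up to $q_t$, and put
$$\tau_j=\min\{t+1:a_t\ge j\}.$$

Consider a run that starts in environment state $j$, and start $x_1,\dots,x_j$ at zero. The run *serves timer $j$* if:

- $\tau_j$ is finite and the bell rung at $\tau_j$ is bell $j$;
- in the first $\tau_j$ steps, all actions are legal and all constraints on $x_1,\dots,x_j$ hold.

This implies $|\tau_j-M_j|\le W_j$.

A set $Q\subseteq S\times Z$ *carries timer $j$* if there is a starting state with environment component $j$ from which, with probability at least $0.99$, the run serves timer $j$ and $q_t\in Q$ for all $t<\tau_j$. In particular, $S\times Z$ carries timer $k$. We will show that a set carrying timer $j$ contains a much smaller set carrying timer $j-1$.

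### 5.2 Reading the Remaining Time from a State

Aldous and Shepp [2] use the mean remaining time as a potential. A controller may fail with constant probability, so this mean can be uninformative or infinite. We use the phase of a characteristic function in its place.

Fix $j$ and abbreviate $\tau_j,W_j$ to $\tau,W$. A pair $(t,q)$ is *on schedule* for timer $j$ if
$$\Pr\nolimits_q(|t+\tau-M_j|\le W)\ge0.9.$$
For any starting state, define the martingale
$$\xi_t=\mathbb E\big[e^{\mathrm i(\tau-M_j)/(10W)}\mid\mathcal F_t\big],$$
where the exponential is read as $0$ if $\tau=\infty$. It satisfies $|\xi_t|\le1$. Along any increasing sequence of finite stopping times, its squared increments therefore have expected sum at most $1$.

**Lemma 5.** *There is a function $h_j:S\times Z\to\mathbb R$ such that the following holds from every starting state, with $e_t=t+h_j(q_t)-M_j$.*

*(a) The probability that $(t,q_t)$ is off schedule for some $t<\tau$ is at most $10\Pr(|\tau-M_j|>W)$.*

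*(b) If $t,t'<\tau$ and the run is on schedule at both times, then $|e_t|\le4W$ and $|e_t-e_{t'}|\le15W|\xi_t-\xi_{t'}|$.*

*Proof.* Part (a) is Doob's maximal inequality for the martingale $\Pr(|\tau-M_j|>W\mid\mathcal F_t)$.

For (b), put $\psi(t,q)=\mathbb E_q\,e^{\mathrm i(t+\tau-M_j)/(10W)}$. By the Markov property, $\xi_t=\psi(t,q_t)$ for $t<\tau$. If $(t,q)$ is on schedule, then $|\psi(t,q)-1|\le0.1+2\cdot0.1=0.3$, so $|\operatorname{Arg}\psi(t,q)|<0.4$. In this case define
$$h_j(q)=M_j-t+10W\operatorname{Arg}\psi(t,q).$$

This does not depend on $t$. Indeed, if $(t',q)$ is also on schedule, the two defining events intersect, so $|t-t'|\le2W$. The two arguments differ by $(t-t')/(10W)$ modulo $2\pi$. All these angles are smaller than $0.4$ in absolute value, so the difference is exact. Set $h_j=0$ on states that are never on schedule.

On schedule we now have $e_t=10W\operatorname{Arg}\xi_t$. Both bounds follow, since $\operatorname{Arg}$ is $(1/0.7)$-Lipschitz on the disc $|z-1|\le0.3$. ∎

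Put $R_*=10^{15}$; we make no attempt to optimize constants. Note that $R_*\le\eta^{-2}$ implies $\eta<10^{-7}$. For the innermost timer, we follow the quadratic-variation argument of [2] with the new potential.

**Lemma 6.** *Suppose that the controller is deterministic, or that $R_*\le M_1\le\eta^{-2}$. Then every set $Q$ carrying timer $1$ has $|Q|\ge cM_1$.*

*Proof.* For a deterministic controller, the states before $\tau_1$ form a deterministic sequence. They are distinct because $\tau_1$ is finite, and $\tau_1\ge M_1/2$.

In the other case, put $n=\lfloor M_1/2\rfloor$. With probability at least $0.89$, the run serves the timer, stays in $Q$ and stays on schedule. With probability at least $1/2$, we have $\sum_t|\xi_{t+1}-\xi_t|^2\le2$. Fix a run with both properties. Lemma 5(b) and $W_1^2\le M_1$ give
$$\sum_{t<n}\big(h_1(q_t)-h_1(q_{t+1})\big)^2\le2n+900W_1^2\le901M_1,$$
$$h_1(q_0)-h_1(q_n)\ge n-8W_1\ge M_1/4.$$
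Erasing loops leaves a path from $q_0$ to $q_n$ made of fewer than $|Q|$ of these steps. By Cauchy–Schwarz, $M_1^2/16\le901M_1|Q|$. ∎

### 5.3 The Cost of One More Clock

The key observation concerns the difference $h_j-h_{j-1}$. It is nearly constant during a run of the inner timer, at a level that depends on the random starting time. The states are thereby divided into thin slices, and a typical slice must contain an entire inner timer.

**Lemma 7.** *Let $j\ge2$ and $R_*\le R_j\le\eta^{-2}$. If $Q$ carries timer $j$, then some $Q'\subseteq Q$ carries timer $j-1$ and satisfies*
$$|Q'|\le C\,|Q|\Big(\frac{\eta}{\sqrt{R_j}}+\frac1{M_j}\Big).$$

*Proof.* Start the chain in a state witnessing that $Q$ carries timer $j$. The symbols $\tau,W,\xi_t,e_t$ refer to timer $j$. Put
$$P=M_{j-1},\qquad R=R_j,\qquad r=\lfloor R/100\rfloor\ge R/200,\qquad K=10^9.$$

*Step 1: dividing the run into cycles.* Let $b_0=0$. For $0\le l<r$, let $D_l\ge1$ be the number of steps after time $b_l$ up to and including the first heads of coin $j-1$. Put $\sigma_l=b_l+D_l$. Let $\tau'_l$ be the value of $\tau_{j-1}$ for the run shifted to time $\sigma_l$, and put
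$$b_{l+1}=\sigma_l+\min\{\tau'_l,2P\}.$$
The $b_l$ and $\sigma_l$ are almost surely finite stopping times. Given $\mathcal F_{b_l}$, the variable $D_l$ is geometric with mean $P$. It has second moment at most $2P^2$ and takes each value with probability at most $1/P$.

Call cycle $l$ *clean* if the following hold:

- the environment state at $\sigma_l$ is $j-1$, and the run from $\sigma_l$ serves timer $j-1$;
- $b_{l+1}<\tau$;
- for $b_l\le t\le b_{l+1}$, we have $q_t\in Q$ and $(t,q_t)$ is on schedule for timer $j$.

This event is determined by $\mathcal F_{b_{l+1}}$.

Suppose the run serves timer $j$ and $b_r<M_j/2$. Then $b_r<\tau$. Before $\tau$, the only legal action in state $j$ is $0$. By induction on $l$, timer $j-1$ starts at $\sigma_l$ with $x_1,\dots,x_{j-1}$ at zero. Its guards then force it to be served, which returns the environment to state $j$ at $b_{l+1}$.

Since $\mathbb E\,b_r\le3rP\le0.03M_j$, Lemma 5(a) shows that all $r$ cycles are clean with probability at least $1-0.01-0.1-0.06=0.83$.

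*Step 2: choosing a typical history.* Define
$$p_l=\Pr(\text{cycle }l\text{ is not clean}\mid\mathcal F_{b_l}),\qquad \nu_l=\mathbb E\Big[\max_{b_l\le t\le b_{l+1}}|\xi_t-\xi_{b_l}|^2\Bigm|\mathcal F_{b_l}\Big],$$
$$H_l=h_j(q_{b_l}),\qquad \Delta_l=H_l-H_{l+1}=(b_{l+1}-b_l)-(e_{b_{l+1}}-e_{b_l}).$$
We have three bounds.

- At most one cycle is the first to be unclean, so $\mathbb E\sum_lp_l\mathbf 1\{\text{all earlier cycles are clean}\}\le1$.
- Doob's $L^2$ inequality and orthogonality give $\mathbb E\sum_l\nu_l\le4$.
- Lemma 5(b) and $W^2=\eta^2R^2P^2\le RP^2\le200rP^2$ give
$$\mathbb E\Big[\mathbf 1\{\text{all cycles are clean}\}\sum_l\Delta_l^2\Big]\le20rP^2+450W^2\le10^5rP^2.$$

Apply Markov's inequality to each, at four times the stated bound. Since $0.83>3/4$, some history up to $b_r$ has positive probability, has all cycles clean, and satisfies
$$\sum_lp_l\le4,\qquad\sum_l\nu_l\le16,\qquad\sum_l\Delta_l^2\le4\cdot10^5rP^2.\tag{3}$$
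Fix this history. Each cycle lasts at least $(1-\eta)P$, so
$$H_0-H_r\ge b_r-8W\ge(1-\eta)rP-1600\eta rP\ge rP/2.\tag{4}$$

*Step 3: finding a cycle with few states nearby.* Call $l$ *good* if $p_l\le K/r$, $\nu_l\le K/r$ and $|\Delta_l|\le KP$. By (3), at most $21r/K$ indices are not good. By Cauchy–Schwarz and (3), their values $|\Delta_l|$ sum to at most $rP/4$.

The intervals between consecutive $H_l$ cover $[H_r,H_0]$. By (4), those with good indices cover a set of measure at least $rP/4$. Define
$$g(q)=h_j(q)-h_{j-1}(q)+P,\qquad f(y)=\#\{q\in Q:|g(q)-y|\le3KP\}.$$
Since $\int f=6KP|Q|$, some $y$ in the interval of a good index $l$ has $f(y)\le24K|Q|/r$. Fix this $l$. As $|y-H_l|\le KP$, the set
$$Q^*=\{q\in Q:|g(q)-H_l|\le2KP\}$$
satisfies
$$|Q^*|\le24K|Q|/r.\tag{5}$$

*Step 4: confining the inner timer to a slice.* Condition on the fixed history only up to $b_l$, and let the chain continue at random. Put $w=K\eta P\sqrt R\le KP$, and for $d\ge1$ define
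$$Q_d=\{q\in Q^*:|g(q)-(H_l-d)|\le w\}.$$
Each state lies in at most $2w+1$ of these sets. Hence $\mathbb E|Q_{D_l}|\le(2w+1)|Q^*|/P$.

Consider the following five events.

| Event | Failure probability at most | Reason |
|---|---|---|
| Cycle $l$ is clean | $K/r$ | $l$ is good |
| The run shifted to $\sigma_l$ is on schedule for timer $j-1$ before $\tau'_l$ | $10K/r$ | Lemma 5(a), averaged over $q_{\sigma_l}$ |
| $\lvert\xi_t-\xi_{b_l}\rvert\le20\sqrt{K/r}$ for $b_l\le t\le b_{l+1}$ | $1/400$ | $\nu_l\le K/r$ |
| $D_l\le400P$ | $1/400$ | Markov's inequality |
| $\lvert Q_{D_l}\rvert\le400(2w+1)\lvert Q^*\rvert/P$ | $1/400$ | Markov's inequality |

Since $R\ge R_*$, we have $11K/r\le1/400$. All five events therefore hold with probability at least $0.99$.

When they hold, apply Lemma 5(b) to both timers. For $\sigma_l\le t<\sigma_l+\tau'_l$ it gives
$$\big|h_j(q_t)-H_l+(t-b_l)\big|\le300W\sqrt{K/r},$$
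$$\big|h_{j-1}(q_t)-P+(t-\sigma_l)\big|\le4\eta P.$$
On subtracting, the time $t$ cancels. Using $W/\sqrt r\le\sqrt{200}\,\eta P\sqrt R$, we obtain
$$|g(q_t)-(H_l-D_l)|\le300W\sqrt{K/r}+4\eta P\le w.$$
Also $q_t\in Q$ and $D_l+w\le2KP$. Thus the whole run of the inner timer lies in $Q_{D_l}$.

By averaging, there is a history up to $\sigma_l$ given which the five events still have probability at least $0.99$. It fixes $D_l=d$ and a state $q_{\sigma_l}$ with environment component $j-1$. By the Markov property, $Q'=Q_d$ carries timer $j-1$. Finally, the fifth event, (5) and $rP\ge M_j/200$ give
$$|Q'|\le C|Q|\,\frac{2w+1}{M_j}.$$
Since $w/M_j=K\eta/\sqrt R$, the lemma follows. ∎

**Theorem 3.** *Suppose $R_*\le R_j\le\eta^{-2}$ for all $j$. Every controller with value at least $0.99$ on the nested timers has*
$$|Z|\ge\frac{c^k}{k}\,M_1\prod_{j=2}^k\min\Big\{M_j,\ \frac{\sqrt{R_j}}{\eta}\Big\}.$$
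*For deterministic controllers, no condition on $R_1$ is needed.*

*Proof.* The set $S\times Z$ has $k|Z|$ elements and carries timer $k$. Apply Lemma 7 for $j=k,\dots,2$, and then Lemma 6. ∎

*Proof of the lower bounds in Theorem 1.* Put
$$m'=\lfloor m/(200R_*^k)\rfloor,\qquad\kappa=\lfloor\eta^{-2}/R_*\rfloor.$$
If $m'=0$, then $\Phi\le\Psi\le C_k$ and there is nothing to prove, so assume $m'\ge1$.

Every instance below has $M_k\le m/200$. Its guard constants are at most $M$, and (2) gives $V^\eta\ge1-(1-\gamma)M_k\ge0.995$. A controller with value at least $V^\eta-\varepsilon$ therefore has value at least $0.99$.

If $\kappa=0$, then $\Phi\le C_k$ and $\Psi\le C_km$. The randomized bound is trivial. The deterministic bound follows from Lemma 6 for a single timer of length $m'$, with the other clocks unused. Assume now that $\kappa\ge1$.

For deterministic controllers, take $M_j=R_*^jm'$ for $j\ge1$. Theorem 3 gives
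$$|Z|\ge c_k\,m\min\{m,1/\eta\}^{k-1}=c_k\Psi(m,\eta).$$

For randomized controllers, take $M_j=R_*^j\min\{\kappa^j,m'\}$. Then $R_*\le R_j\le\eta^{-2}$. Up to factors depending on $k$, the number $M_j$ equals $m_j=\min\{\eta^{-2j},m\}$. There are two cases.

- If $m\le\eta^{-2}$, then $m_j=m$ for all $j\ge1$, and Theorem 3 again gives $c_k\Psi(m,\eta)$.
- If $m\ge\eta^{-2}$, then $m_1=\eta^{-1}\sqrt{m_1}$, and $\eta^{-1}\sqrt{m_j/m_{j-1}}\le\eta^{-2}\le m_j$ for $j\ge2$. The product in Theorem 3 telescopes, giving
$$|Z|\ge c_k\,\eta^{-k}\sqrt{m_k}=c_k\min\{\sqrt m\,\eta^{-k},\ \eta^{-2k}\}.$$

In both cases $|Z|\ge c_k\Phi(m,\eta)$. ∎

## 6 Technical discussion with selected related works

### 6.1 Comparison with the cross-product for TRMs

- Let $\eta<1/(M+1)$ and $\gamma\ge1-1/M$. By Theorem 1, even a randomized controller that is allowed to lose $1/200$ needs $c_kM^k$ states in the worst case. The factor $(M+2)^k$ of [12] is then optimal up to a factor depending only on $k$.
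- Our bound counts all the memory used to keep time. It does not apply to a table indexed by rounded readings of exact clocks that are maintained elsewhere at no charge. Such readings are in general not a Markov state, so the convergence argument of [12] does not cover them.

### 6.2 Comparison with approximate counting and phase-type delays

- The bounds of [8, 1] determine the number of bits up to a constant factor. They therefore leave open the exponent in the number of states, which is what governs the size of a Q-table.
- The counters of [1] are incremented separately, and storing them jointly saves at most a constant factor in bits over nearly the whole parameter range. Clocks advance together and are reset separately. Lemma 4 shows that this saves a polynomial factor in states over independent Morris counters.
- The bounds of [2, 13, 9] concern the variance of one absorption time. Applied to each timer separately, such bounds give only the largest of the individual costs. Lemma 7 shows that the costs multiply, and it needs no assumption on moments.

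## 7 Conclusion

For a fixed number of digital clocks, we determined up to logarithmic factors the worst-case memory needed to compete with policies that keep a relative margin $\eta$. On this scale, and when the effective horizon is at least $M$, the cross-product of [12] can be reduced once $M$ exceeds $1/\eta$, provided there are at least two clocks. Randomization helps once $M$ exceeds $\eta^{-2}$, and independent approximate counters become optimal once $M$ reaches $\eta^{-2k}$.

The constants in our lower bound are very large. The exact logarithmic factors, the dependence on $k$, and the corresponding bounds under real-time semantics remain open.
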